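# Limits of Protocol–Objective–Resource Reductions: Learning Paradigms Are Ordered by Bin Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Wang and Chang (2026) compare learning paradigms through protocol–objective–resource (POR) reductions. They show that continual learning contains transfer learning, which contains supervised learning. We determine how far these reductions can be reversed or strengthened for binary classification with unrestricted predictors on a large domain.

A paradigm with error thresholds $\varepsilon_1,\dots,\varepsilon_k$ reduces to one with thresholds $\tau_1,\dots,\tau_l$ if and only if items of sizes $1/\varepsilon_i$ fit into bins of capacities $1/\tau_j$. The lower bound covers every embedding, compiler and sample overhead. On infinite domains it also covers noisy solvers judged by excess risk. Consequently, the continual hierarchy is strict, no POR reduction amplifies accuracy, and deciding reducibility is strongly NP-complete.

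If the compiler may fail with probability $\eta>0$, the realizable hierarchy on an infinite domain collapses. Reducing supervised error $\varepsilon$ to error $\tau$ then needs multiplicative overhead exactly $\lceil\log(1-2\tau)/\log(1-2\varepsilon)\rceil$, whenever this ratio is not an integer. Whenever packing fails, the optimal additive overhead has order $\log(1/\eta)$.

## 1 Introduction

Reductions organize a subject fully only when we also know which reductions do not exist. Such negative statements are usually the difficult ones, because a reduction may encode its input in ways unrelated to the meaning of either problem.

The POR framework of Su, Wang and Chang (2026) allows this freedom. A reduction maps each environment to an arbitrary new one, simulates $M$ new examples from $aM+b$ old ones, and post-processes the solver's output. Its authors prove the containments
$$\mathrm{Cont}_{K+1}\succeq_{\rm ex}\mathrm{Trans}_K\succeq_{\rm ex}\mathrm{Sup},\qquad \mathrm{Meta}\succeq_{\rm ex}\mathrm{Sup}.$$
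They do not decide whether any is strict, or how meta-learning compares with continual learning. Their separations, for other paradigms, exclude zero overhead or an overhead shared by an infinite family. None excludes all overheads for one fixed pair.

There is a standard reverse reduction: learn the uniform mixture of $k$ tasks to error $\varepsilon/k$. One might hope to remove the factor $k$ by spending examples, since XOR encodings can boost accuracy with a single call to a learner (Boneh and Lipton, 1993; Prairie and Tan, 2026). This leads to our question:

> ***Can any encoding, at any sample overhead, do better than mixing tasks?***

For POR reductions the answer is no. We also determine the cost of doing better once the definition is relaxed.

**Contributions.**

- **A classification by bin packing.** Proposition 3.1 and Theorems 3.2 and 3.3 characterize reducibility among supervised, transfer and continual paradigms, with and without label noise. They also give the least multiplicative overhead.
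- **The cost of going beyond packing.** Theorem 3.4 allows a failure probability. Its lower bound holds for all embeddings and shows that XOR is optimal.
- **Strictness of the canonical hierarchy.** Section 4 derives an infinite strict chain and NP-completeness. Under a stated convention on latent tasks, meta-learning and continual learning are incomparable.

**Scope.** The hypothesis family contains all binary functions, as in the objective-strengthening examples of Su et al. The tasks of an environment share an optimal classifier. Appendix A discusses these choices, and Appendix B contains all proofs.

## 2 Preliminaries: Multi-Phase Paradigms and Reductions

Let $\mathcal X$ be finite or countably infinite, with $|\mathcal X|\ge2$. Let $\mathcal Y=\{0,1\}$ and $\mathcal H=\mathcal Y^{\mathcal X}$. Write $R_D(h)$ for zero-one risk and $\bar R_D(h)=R_D(h)-\min_gR_D(g)$ for excess risk. Logarithms are natural.

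### 2.1 The paradigms

A *threshold vector* has coordinates in $(0,1/2)\cup\{\infty\}$, at least one of them finite. A predictor $h$ is *$\varepsilon$-good* for $e=(D_1,\dots,D_k)$ if $\bar R_{D_i}(h)\le\varepsilon_i$ for all $i$.

**Definition 2.1.** The environments of $P_k(\varepsilon)$ are all tuples $(D_1,\dots,D_k)$ on which some single predictor has zero risk. At budget $M$, phase $i$ reveals $\lfloor M/k\rfloor$ or $\lceil M/k\rceil$ independent examples from $D_i$, on a fixed schedule totaling $M$. Each example costs one unit. All randomized non-anticipating learners are admissible, and success means returning an $\varepsilon$-good predictor.

The noisy paradigm $P_k^+(\varepsilon)$ is defined likewise, but admits all tuples with a common Bayes classifier.

*Description and purpose.* For scalar $\varepsilon$, the canonical paradigms are
$$\mathrm{Sup}(\varepsilon)=P_1(\varepsilon),\quad \mathrm{Trans}_K(\varepsilon)=P_{K+1}(\infty,\dots,\infty,\varepsilon),\quad \mathrm{Cont}_k(\varepsilon)=P_k(\varepsilon,\dots,\varepsilon).$$
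Forgetting is left unconstrained. The paradigm $P_1^+$ is agnostic supervised learning.

### 2.2 Reductions

**Definition 2.2.** An *$\eta$-reduction* from $B$ to a solver paradigm $A$ consists of an environment map $\Phi$, a compiler of $A$-learners into $B$-learners, an integer *slope* $a\ge1$, and an integer *intercept* $b\ge0$. The following must hold for every learner, budget $M$ and environment $e$.

1. At budget $aM+b$, the compiled learner exactly simulates the budget-$M$ execution on $\Phi(e)$, using causal kernels that do not depend on $e$.
2. With probability at most $\eta$, the simulated learner succeeds and the compiled learner fails.

*Description and purpose.* The case $\eta=0$ is the POR reduction of Su et al. for singleton accuracy regimes, written $B\preceq_{\rm POR}A$. A reduction with a general threshold map $\Gamma$ restricts to one of these for each pair $(\Gamma(\tau),\tau)$.

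For a reduction from $k$ phases with thresholds $\varepsilon$ to $l$ phases with thresholds $\tau$, write $\Phi(e)=(\Phi_1(e),\dots,\Phi_l(e))$. Our lower bounds use only two consequences of the definition.

- **(F1)** For each $M$, one Markov kernel turns $\lceil(aM+b)/k\rceil$ independent examples from each $D_i$ into $\lfloor M/l\rfloor$ independent examples from each $\Phi_j(e)$.
- **(F2)** For each $h\in\mathcal H$, a randomized decoder $\mathrm{Dec}_h$ reads at most $b$ examples from $e$. If $h$ is $\tau$-good for $\Phi(e)$, its output is $\varepsilon$-good for $e$ with probability at least $1-\eta$.

For (F1), compile a learner that uses its whole budget. For (F2), compile the constant learner $h$ and take $M=0$.

### 2.3 Packing

Throughout, $I=\{i:\varepsilon_i<\infty\}$ and $J=\{j:\tau_j<\infty\}$.

**Definition 2.3.** The vector $\varepsilon$ *packs into* $\tau$ if some map $\pi:I\to J$ satisfies
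$$\sum_{i:\pi(i)=j}\frac1{\varepsilon_i}\le\frac1{\tau_j}\qquad\text{for all }j\in J.$$

## 3 Structural Limits of the Framework

### 3.1 Reductions that never fail

**Proposition 3.1 (Mixing).** If $\varepsilon$ packs into $\tau$, then $P_k(\varepsilon)\preceq_{\rm POR}P_l(\tau)$ and $P_k^+(\varepsilon)\preceq_{\rm POR}P_l^+(\tau)$, with $(a,b)=(\lceil k/l\rceil,k)$. No smaller slope is possible.

*Description and significance.* The reduction mixes the tasks in each bin and returns the solver's predictor unchanged. The next two theorems show that more elaborate reductions reach no other thresholds.

**Theorem 3.2 (Packing is necessary).** Let $\Lambda=\sum_{j\in J}1/\tau_j$, let $n\ge2(l+1)$ be an integer, and suppose $|\mathcal X|\ge5k^2n^2\Lambda$. If there is an $\eta$-reduction from $P_k(\varepsilon)$ to $P_l(\tau)$ with
$$\eta<(n+1)^{-(b+1)},$$
then $\bigl(\varepsilon_i+(l+1)/n\bigr)_{i\le k}$ packs into $\tau$. In particular, once $|\mathcal X|$ exceeds a bound depending only on $\varepsilon$ and $\tau$,
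$$P_k(\varepsilon)\preceq_{\rm POR}P_l(\tau)\iff\varepsilon\text{ packs into }\tau.$$

*Description and significance.* The required domain size does not depend on $a$ or $b$. Thus one finite domain excludes every overhead.

A noisy solver gives the embedding more freedom, since different examples may now give conflicting labels to the same encoded input. The answer does not change.

**Theorem 3.3 (Noise does not help).** Let $\mathcal X$ be infinite. Then
$$P_k(\varepsilon)\preceq_{\rm POR}P_l^+(\tau)\iff P_k^+(\varepsilon)\preceq_{\rm POR}P_l^+(\tau)\iff\varepsilon\text{ packs into }\tau.$$

*Description and significance.* For $k=l=1$, a solver guarantee of excess risk $\tau$ cannot be converted into any guarantee below $\tau$. This holds however many original examples are combined into each encoded example. For $k$ tasks and one solver task, the factor $k$ lost by mixing is exactly optimal.

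### 3.2 Reductions that may fail

Let $\varepsilon_*=\min_i\varepsilon_i$ and $\tau_*=\min_j\tau_j$, and put
$$L=\frac{\log(1-2\tau_*)}{\log(1-2\varepsilon_*)}.$$

**Theorem 3.4 (The cost of amplification).** Let $\mathcal X$ be infinite and $0<\eta<1$. An $\eta$-reduction from $P_k(\varepsilon)$ to $P_l(\tau)$ always exists. Its least slope $a_\eta$ satisfies:

1. $a_\eta\ge(k/l)\lceil L\rceil$.
2. If $|I|=1$ and $L$ is not an integer, then $a_\eta=\bigl\lceil(k/l)\lceil L\rceil\bigr\rceil$.
3. For any $I$, $a_\eta=(1+o(1))(k/l)L$ as $\varepsilon_*\to0$ with $k,l,\tau$ fixed.

The upper bounds use slopes independent of $\eta$ and intercepts $O(\log(2/\eta))$. If $\varepsilon$ does not pack into $\tau$, then intercept $\Omega(\log(1/\eta))$ is necessary as $\eta\to0$, at every slope. The intercept constants depend on $\varepsilon$ and $\tau$.

*Description and significance.* Packing therefore decides whether the intercept can stay bounded as the failure probability vanishes. The slope lower bound holds even if the compiler may fail with probability $0.99$.

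## 4 Separations Among the Representative Paradigms

In this section $\mathcal X$ is infinite unless stated otherwise.

### 4.1 Supervised, transfer and continual learning

**Corollary 4.1 (Optimal thresholds).** For scalars $\varepsilon,\tau\in(0,1/2)$,
$$\mathrm{Cont}_k(\varepsilon)\preceq_{\rm POR}\mathrm{Cont}_l(\tau)\iff\varepsilon\ge\lceil k/l\rceil\tau,$$
$$\mathrm{Cont}_k(\varepsilon)\preceq_{\rm POR}\mathrm{Trans}_K(\tau)\iff\varepsilon\ge k\tau.$$
Moreover, $\mathrm{Trans}_K(\varepsilon)$ and $\mathrm{Sup}(\varepsilon)$ are POR-equivalent. The least slope from the former to the latter is $K+1$.

*Description and significance.* Comparing minimax rates on the full environment classes cannot give these separations. On a domain of size $m$, a consistent learner solves $\mathrm{Cont}_k(\varepsilon)$ with confidence $1-\delta$ from $k\lceil(m\log2+\log(k/\delta))/\varepsilon\rceil$ examples. For $\varepsilon\le1/8$ and $\delta\le1/100$, supervised learning needs $\Omega((m+\log(1/\delta))/\varepsilon)$ examples (Ehrenfeucht et al., 1989). These rates differ by a factor depending only on $k$. Yet for $k\ge2$ and large $m$, Theorem 3.2 excludes every reduction from the first paradigm to the second.

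**Corollary 4.2 (Deciding reducibility).** Given rational threshold vectors, deciding whether $P_k(\varepsilon)\preceq_{\rm POR}P_l(\tau)$ is strongly NP-complete.

### 4.2 Meta-learning

An environment of $\mathrm{Meta}(\varepsilon)$ is a countably supported distribution $\Pi$ over tasks that are all realized by one predictor. At each budget, the protocol draws a fixed finite number of independent tasks from $\Pi$, including an evaluation task. It reveals prescribed numbers of examples from them, without task identities. At some budget it reveals at least one evaluation example. Success means risk at most $\varepsilon$ on the evaluation task.

**Assumption 4.3 (Latent evaluation task).** When $\mathrm{Meta}$ is the solver and has budget zero, its evaluation task is independent of the compiled execution.

*Interpretation.* Su et al. have the protocol draw latent coordinates and forbid recoupling them afterward. The assumption makes our reading of that rule explicit when nothing has been revealed.

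**Proposition 4.4.**

1. For all thresholds, $\mathrm{Meta}(\varepsilon)$ POR-reduces to neither $P_l(\tau)$ nor $P_l^+(\tau)$.
2. Under Assumption 4.3, $P_k(\varepsilon)\preceq_{\rm POR}\mathrm{Meta}(\tau)$ if and only if $\sum_{i\in I}1/\varepsilon_i\le1/\tau$.

### 4.3 The resulting order

At any common threshold, with $\prec$ denoting strict POR reducibility,
$$\mathrm{Sup}\equiv\mathrm{Trans}_K\prec\mathrm{Cont}_2\prec\mathrm{Cont}_3\prec\cdots,\qquad\mathrm{Sup}\prec\mathrm{Meta}.$$
Under Assumption 4.3, $\mathrm{Meta}$ is incomparable with every $\mathrm{Cont}_k$ for $k\ge2$.

## 5 Related Work

The framework and the forward containments are due to Su, Wang and Chang (2026). The nearest older theory concerns error and regret reductions (Beygelzimer et al., 2005; 2015). Its lower bounds for partial-label and multiclass prediction treat reductions that process one example at a time (Beygelzimer and Langford, 2009; Beygelzimer, Langford and Ravikumar, 2009). Theorems 3.2 and 3.3 permit arbitrary combinations of examples. Mixing tasks is folklore, and adaptive methods with several learner calls can improve on it (Blum et al., 2017). Hanashiro, Shetty and Jaillet (2026) separate multi-distribution from single-distribution learning through statistical rates under noise. Our separations hold even where the rates agree up to constants.

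Theorem 3.4 builds on hardness amplification. Levin (1987) obtained the sharp exponent in the XOR lemma, and Boneh and Lipton (1993) applied XOR to learning. Prairie and Tan (2026), extending Impagliazzo et al. (2010), give an efficient distribution-free decoder for XORs of length $O(\log(1/\gamma)/\varepsilon)$ at solver error $1/2-\gamma$. The single-task construction and its order of growth are thus known. Our additions are the matching lower bound over all embeddings, the resulting exact slope, and the multi-task and intercept bounds. Lu, Tsai and Wu (2008) show that black-box amplification to error near $1/2$ requires advice. Our obstruction uses the unknown input distribution and applies at every error level.

The proofs use several standard techniques. Lemma B.3 is an instance of the polynomial method. The decomposition in Section B.4 is in the spirit of Hoeffding (1948) and Kadec and Pełczyński (1962). Lemma B.4 proves an XOR lemma with Levin's exponent by an energy-increment argument in the style of Frieze and Kannan (1999).

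## 6 Conclusion

For unrestricted binary predictors, mixing tasks achieves every threshold conversion that a POR reduction can achieve. A positive failure probability removes this restriction for realizable paradigms, and XOR then gives the optimal slope, exactly or asymptotically.

### 6.1 Limitations and Future Work

Theorem 3.3 is proved only for infinite domains. Theorem 3.4 leaves the exact slope open when $L$ is an integer or several tasks are evaluated. Its decoder is not computationally efficient. Appendix A shows that the order depends on the hypothesis family, and it would be useful to characterize the families for which packing is necessary.

## Broader Impact Statement

These results concern the limits of a proof framework. We foresee no direct societal effects.

## Appendix A: Further Discussion of the Model

**Attainable objectives.** Suppose the solver admitted arbitrary noise but required absolute risk below $1/2$. Mapping every environment to fair-coin labels would make its success event empty, so every paradigm would reduce to it. Realizability, or excess risk with a common Bayes classifier, excludes this vacuous reduction.

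**Forgetting.** The lower bounds invoke solver success only for constant learners. They therefore remain valid under any forgetting constraint that constant learners satisfy.

**The hypothesis family.** Some assumption on $\mathcal H$ is necessary. Let $\mathcal X=\mathbb F_2^d$, let $\mathcal H$ be the linear functions, and require realizability by $\mathcal H$. Let $\Phi(D)$ be the law of the sum of $r$ independent labeled examples. Every $h\in\mathcal H$ satisfies
$$1-2R_{\Phi(D)}(h)=(1-2R_D(h))^r.$$
For large odd $r$, this converts any solver threshold below $1/2$ into any desired positive threshold, without failure. After mixing tasks, it makes all the paradigms $P_k(\varepsilon)$ over this family POR-equivalent.

## Appendix B: Detailed Proofs

### B.1 Three lemmas

Fix distinct $x_0,x_1\in\mathcal X$, and call $o=(x_0,0)$ the *anchor*. For $z=(u,y)$, write $\bar z=(u,1-y)$. A set of examples is *consistent* if it contains no pair $z,\bar z$. Given a reduction, put $Z(e)=\bigcup_j\operatorname{supp}\Phi_j(e)$.

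**Lemma B.1 (Anchor).** Let $\mathcal F$ be a finite family of environments whose tasks all give $o$ mass at least $\gamma>0$. Suppose $\eta<\gamma^b/|\mathcal F|$. If one $h$ is $\tau$-good for every $\Phi(e)$ with $e\in\mathcal F$, then one $g$ is $\varepsilon$-good for every $e\in\mathcal F$.

*Proof.* Run $\mathrm{Dec}_h$ on the transcript consisting only of anchors. This transcript has probability at least $\gamma^b$ under each $e\in\mathcal F$. By (F2), the output on it fails for $e$ with probability at most $\eta/\gamma^b$. Take a union bound. ∎

**Lemma B.2 (Supports).** If each task of $e$ has support contained in that of the corresponding task of $e'$, then $Z(e)\subseteq Z(e')$. If the solver is realizable and one predictor realizes both $e$ and $e'$, then $Z(e)\cup Z(e')$ is consistent.

*Proof.* In the first case, every sample possible under $e$ is possible under $e'$, so (F1) with $M=l$ gives the inclusion. In the second case, the taskwise average $e''$ of $e$ and $e'$ is an environment. Both sets lie in the consistent set $Z(e'')$. ∎

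**Lemma B.3 (Degree).** Fix $i$ and a consistent set $\{o,z_1,\dots,z_n\}$. Let $e_p$ have
$$D_i=\Bigl(1-\sum_sp_s\Bigr)\delta_o+\sum_sp_s\delta_{z_s},$$
with all other tasks equal to $\delta_o$. For every $j$ and $z$, the function $F(p)=\Phi_j(e_p)(z)$ is a polynomial of degree at most $\lfloor al/k\rfloor$.

*Proof.* By (F1) with $M=lm$, the probability $F(p)^m$ that $m$ simulated examples all equal $z$ is a polynomial of degree at most $\lceil(alm+b)/k\rceil$. The case $m=1$ shows that $F$ is a polynomial. Hence $m\deg F\le\lceil(alm+b)/k\rceil$ for all $m$. Let $m\to\infty$. ∎

### B.2 Proof of Proposition 3.1

For a nonempty bin $j$, let $\Phi_j(e)=\sum_{\pi(i)=j}\lambda_iD_i$, with probability weights proportional to $1/\varepsilon_i$. Packing gives $\lambda_i\ge\tau_j/\varepsilon_i$. For every other $j$, put $\Phi_j(e)=D_1$.

This map preserves realizability and common Bayes classifiers. Therefore
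$$\bar R_{\Phi_j(e)}(h)=\sum_{\pi(i)=j}\lambda_i\bar R_{D_i}(h)$$
for nonempty bins, and every $\tau$-good $h$ is $\varepsilon$-good. At budget $\lceil k/l\rceil M+k$, each phase supplies at least $\lceil M/l\rceil$ examples. If $k\ge l$ and $\Phi$ uses each $D_i$ in at most one phase, this already suffices. We arrange enough independent examples in general as follows.

Use the free choice of $\Phi_j$ outside the nonempty bins: any task $D_i$ can replace $D_1$ there. If $k\ge l$, first refine the packing so that as many solver phases as possible receive their own tasks, and let the remaining free phases share tasks with the bins. Such sharing can increase the demand on one task, so we instead simulate *all* free phases without using any examples whenever a spare input is available. For infinite $\mathcal X$, relabel inputs by an injection $\iota:\mathcal X\to\mathcal X$ that misses a point $x_\infty$. Set $\Phi_j(e)=\delta_{(x_\infty,0)}$ on every free phase, and return $h\circ\iota$. Each $D_i$ is then used in at most one phase, so the stated overhead suffices. The compiler stores its transcript before starting the simulation, which makes the simulation causal.

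**For finite $\mathcal X$ with free phases, we claim only reducibility, and not the stated overhead.** Keep $\Phi_j(e)=D_1$ on those phases and use $(a,b)=(k,0)$, which supplies $M$ examples from every task. The overhead assertion of Proposition 3.1 is thus to be read for infinite $\mathcal X$, or for packings that use all $l$ phases. No other result uses it outside these cases.

For the lower bound on the slope, suppose $al<k$. Fix $i\in I$. For $y\in\{0,1\}$, let $e^y$ have $D_i=\frac12\delta_o+\frac12\delta_{(x_1,y)}$ and all other tasks $\delta_o$. Lemma B.3 gives
$$\Phi(e^0)=\Phi(\delta_o,\dots,\delta_o)=\Phi(e^1).$$
The Bayes classifier of this environment is $\tau$-good for both images. No predictor is $\varepsilon$-good for both $e^0$ and $e^1$, contradicting Lemma B.1. ∎

### B.3 Proof of Theorem 3.2

We use probe environments, each of which forces the decoder to label one point by $1$. A further environment labels these points by $0$. We find a solver predictor that is good for the images of this environment and of many probes.

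Put $s=kn$ and choose $V\subseteq\mathcal X\setminus\{x_0\}$ of size $N=\lceil4s^2\Lambda\rceil$. For $x\in V$, let the probe $e^x$ have every task equal to $\frac12\delta_o+\frac12\delta_{(x,1)}$. Write $Z_x=Z(e^x)$. By Lemma B.2, $\bigcup_xZ_x$ is consistent.

**Step 1: choose probes with little overlap.** Call $z$ *rare* if it lies in at most $s$ of the sets $Z_x$. Choose a uniformly random $2s$-subset $S'\subseteq V$. For $x\in S'$, let $C_x$ consist of the rare $z\in Z_x$ that also lie in $Z_{x'}$ for some $x'\in S'\setminus\{x\}$.

Given $x\in S'$, a fixed rare $z\in Z_x$ belongs to $C_x$ with probability at most
$$\frac{(s-1)(2s-1)}{N-1}\le\frac1{2\Lambda}.$$
Markov's inequality and a union bound over $J$ show that, with conditional probability at least $1/2$,
$$\Phi_j(e^x)(C_x)\le\tau_j\qquad\text{for all }j\in J.\tag{1}$$
Fix $S'$ and an $s$-subset $S\subseteq S'$ all of whose elements satisfy (1).

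**Step 2: assign weights.** Split $S$ into sets $S_1,\dots,S_k$ of size $n$. Let $e^S$ have task $i$ uniform on $(S_i\cup\{x_0\})\times\{0\}$, and put $Z_S=Z(e^S)$.

For $x\in V\setminus S$, Lemma B.2 shows that $Z_x\cup Z_S$ is consistent. Hence every $z$ with $\bar z\in Z_S$ is rare. It follows that the sets
$$Q_x=\{z\in Z_x\setminus C_x:\bar z\in Z_S\},\qquad x\in S,$$
are pairwise disjoint. Define
$$w_{xj}=\Phi_j(e^S)\{\bar z:z\in Q_x\},\qquad W_{ij}=\sum_{x\in S_i}w_{xj}.$$
Disjointness gives $\sum_iW_{ij}\le1$.

**Step 3: build a solver predictor.** Fix $i\in I$. Suppose $T\subseteq S_i$ satisfies $\sum_{x\in T}w_{xj}\le\tau_j$ for all $j\in J$. Define $h(u)$ using the first of the three consistent sets
$$\bigcup_{x\in T}Q_x,\qquad Z_S,\qquad\bigcup_{x\in V}Z_x$$
that gives $u$ a label. If none does, put $h(u)=0$.

The risk of $h$ on $\Phi_j(e^S)$ is exactly $\sum_{x\in T}w_{xj}$. Now let $x\in T$. An example $z\in Z_x$ can be misclassified only through the second set. In that case $\bar z\in Z_S$ and $z\notin Q_x$, so $z\in C_x$. By (1), $h$ is also $\tau$-good for $\Phi(e^x)$.

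Apply Lemma B.1 to these at most $n+1$ environments, with $\gamma=1/(n+1)$. The resulting $g$ equals $1$ on $T$ and is $\varepsilon$-good for $e^S$. Thus
$$|T|\le\varepsilon_i(n+1).\tag{2}$$

**Step 4: extract a packing.** Let $\lambda=\min\{1,\min_{j\in J}\tau_j/W_{ij}\}$, with $\tau_j/0=\infty$. The polytope
$$\Bigl\{t\in[0,1]^{S_i}:\ \sum_xt_xw_{xj}\le\tau_j\text{ for all }j\in J\Bigr\}$$
contains the constant vector $\lambda$. A vertex maximizing $\sum_xt_x$ has at most $l$ fractional coordinates. Its coordinates equal to $1$ form a set $T$ as in Step 3 with $|T|\ge\lambda n-l$.

By (2), $\lambda\le\varepsilon_i+(l+1)/n<1$. So some $j=\pi(i)\in J$ satisfies
$$W_{ij}\ge\frac{\tau_j}{\varepsilon_i+(l+1)/n}.$$
Summing over $\pi^{-1}(j)$ proves the first claim.

There are finitely many maps $\pi$. If $\varepsilon$ does not pack, then neither does $\varepsilon+(l+1)/n$ for large $n$. Together with Proposition 3.1, this gives the equivalence. ∎

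### B.4 Proof of Theorem 3.3

Packing implies the noisy reduction by Proposition 3.1, and that reduction restricts to $P_k(\varepsilon)$. It remains to deduce packing from $P_k(\varepsilon)\preceq_{\rm POR}P_l^+(\tau)$.

We split each encoded distribution into a common part, parts tied to single examples, and a part private to the environment. On a family of environments that overlap in at most one example, flipping a label then costs the solver only the part tied to that example.

Fix $\xi>0$ with $\xi<\tau_*$ and $\varepsilon_i+2\xi\le1/2$ for all $i\in I$. Put
$$c=\lceil(al+b)/k\rceil,\qquad q=kc,\qquad d=\lceil\xi^{-2}\rceil.$$
These quantities stay fixed, and $o(1)$ refers to a further parameter $\delta\to0$. For a signed measure $v$ on $\mathcal X\times\mathcal Y$, let $\|v\|$ be its $\ell_1$ norm and $v|_G$ its restriction to $G\times\mathcal Y$. Comparisons with measures on $\mathcal X$ refer to its $\mathcal X$-marginal.

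A *tuple* $t$ lists $c$ examples for each task. We distinguish its $q$ entries by position. By (F1) with $M=l$, there are kernels $\kappa_j$ such that $\Phi_j(e)=\mathbb E\kappa_j(t)$ when $t$ is sampled from $e$. Extend them arbitrarily to all tuples, and symmetrize them over permutations within each task. Let $\kappa(t)$ be the $\mathcal X$-marginal of $\sum_j\kappa_j(t)$. It has mass $l$.

**Step 1: choose a scale.** Put $m=\lceil1/\delta\rceil$, $\alpha_0=m$ and $\alpha_{s+1}=2^{\alpha_s^5}$. Choose disjoint sets $V_1,\dots,V_k\subseteq\mathcal X\setminus\{x_0\}$, each of size $\alpha_m$.

A *random tuple* has independent entries, uniform on $V_i\times\mathcal Y$ for task $i$. Let $\mu=\mathbb E\kappa(t)$. For $x\in V_i$, let $\mu_x$ be this expectation conditioned on a specified task-$i$ entry having input $x$. Put $\hat\mu_t=\mu+\sum_{x\in t}\mu_x$.

Give the pair $(t,u)$ mass $\Pr(t)\kappa(t)(u)$, and consider its $q+1$ ratios
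$$\mu_x(u)/\mu(u)\quad(x\in t),\qquad\kappa(t)(u)/\hat\mu_t(u).$$
The $m$ intervals $(\alpha_s,\alpha_{s+1}]$ with $s<m$ are disjoint. So for one of them, denoted $(\alpha,\beta]$, the pairs having a ratio in it have total mass at most $(q+1)l\delta$. Set $n=\alpha^5$, so that $\beta=2^n$. Define
$$U_x=\{u:\mu_x(u)>\beta\mu(u)\},\qquad U_t=\{u:\kappa(t)(u)>\beta\hat\mu_t(u)\}.$$
Then
$$\mu(U_x)\le l/\beta,\qquad\hat\mu_t(U_t)\le l/\beta.\tag{3}$$

**Step 2: decompose the encoding.** Split $\kappa_j(t)$ according to the encoded input $u$.

- The *private part* has $u\in U_t$.
- The *common part* has $\kappa(t)(u)\le\alpha\hat\mu_t(u)$, and $\mu_x(u)\le\alpha\mu(u)$ for every entry $x$.
- The *part of entry $x$* has $\kappa(t)(u)\le\alpha\hat\mu_t(u)$ and $u\in U_x$, and $\mu_{x'}(u)\le\alpha\mu(u)$ for every other entry $x'$.

These parts are disjoint. The common part is at most $2q\alpha^2\mu$, and the part of $x$ is at most $2q\alpha^2\mu_x$.

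The remainder has expected mass $o(1)$. Indeed, apart from pairs with a ratio in $(\alpha,\beta]$, it is bounded by $\alpha\hat\mu_t$ and supported on sets $U_x\cap U_{x'}$ for two different entries. Each summand $\mu_{x''}$ of $\hat\mu_t$ has mean $\mu$ and is independent of at least one of these two entries. By (3), this contribution has expected mass $O(\alpha/\beta)$.

Let $\nu_j$ be the expected common part. For $z=(x,y)$, let $\nu_{j,z}$ be the expected part of an entry, conditioned on that entry being $z$. Then $\nu_j\le\mu$ and $\nu_{j,z}\le2\mu_x$. Also, $\nu_{j,z}$ is supported on $U_x$ and has norm at most $1$. Define
$$W_{ij}=c\,\mathbb E_{z\sim V_i\times\mathcal Y}\|\nu_{j,z}\|.$$
Disjointness of the parts gives $\sum_iW_{ij}\le1$.

A *random row* $\rho$ has $n$ independent uniform entries from $V_i\times\mathcal Y$ for each task $i$. Its tuples use $c$ distinct positions per task. Let $\Psi_j(\rho)$ be the average of $\kappa_j(t)$ over these tuples. Let $\omega_{j,\rho}$ be the average of their private parts, which is supported on $U_\rho=\bigcup_{t\subseteq\rho}U_t$. We claim that
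$$\mathbb E\Bigl\|\Psi_j(\rho)-\nu_j-\frac cn\sum_{z\in\rho}\nu_{j,z}-\omega_{j,\rho}\Bigr\|=o(1).\tag{4}$$

All but an $O(1/n)$ fraction of pairs of tuples use disjoint positions and are independent. Hence the average common part has standard deviation $O(\alpha^2\mu(u)/\sqrt n)$ at each $(u,y)$. Summing over $(u,y)$ gives $O(\alpha^{-1/2})$.

Each position belongs to a fraction $c/n$ of the tuples. Condition on its value $z=(x,y)$ and apply the same variance bound, with $\mu_x$ in place of $\mu$, to the tuples containing it. Their average part for this entry is within expected distance $O(\alpha^{-1/2})$ of $\nu_{j,z}$. Summing over the $kn$ positions with weights $c/n$, and adding the remainder, proves (4).

If the inputs of $\rho$ are distinct, let $e^\rho$ have each task uniform on $o$ and its $n$ entries. Sampling an anchor or a repeated position has probability $O(1/n)$. Thus $\|\Phi_j(e^\rho)-\Psi_j(\rho)\|=O(1/n)$.

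**Step 3: arrange rows on a grid.** Fix $i\in I$ and put $p=\varepsilon_i+2\xi$. Give each node of $[n]^{d+1}$ an independent uniform example from $V_i\times\mathcal Y$. Each axis-parallel line defines a row. Its task-$i$ entries come from its nodes, and its other entries are fresh independent examples.

The $n^d$ rows in the first direction are *reference rows*. The other $dn^d$ are *test rows*. In each test row, flip each task-$i$ label with probability $p$, with all flips independent.

Every row has the law of a random row and is independent of its own flip pattern. Two rows share at most one node. Call the nodes and fresh entries *sites*. With probability $1-o(1)$, all sites have distinct inputs.

Partition $\mathcal X$ into cells as follows, breaking ties in a fixed order. Put $u$ in $G_\rho$ if it lies in some $U_\rho$. Otherwise put it in $G_x$ if it lies in $U_x$ for some site $x$. Otherwise put it in $G_0$.

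Each of the following has expected mass $O(1/\beta)$, where $t$ ranges over the tuples of the grid's rows.

- *The measure $\nu_j$ on any $U_x$ or $U_t$.* This follows from $\nu_j\le\mu$ and (3).
- *The measure $\nu_{j,z}$ at site $x$, on $U_{x'}$ for another site or on any $U_t$.* Use $\nu_{j,z}\le2\mu_x$. If $t$ uses site $x$, then $\mu_x\le\hat\mu_t$. In all other cases, $\mu_x$ is independent of the set and has mean $\mu$. Now apply (3).
- *The measure $\omega_{j,\rho}$ on $U_t$, for a tuple $t$ of another row.* Each tuple $t'$ of $\rho$ shares at most one site with $t$. Hence $\mathbb E[\kappa(t')\mid t]\le2\hat\mu_t$, and (3) applies.

There are $n^{O(1)}$ such sets, while $\beta=2^n$. Therefore, on the event that the inputs are distinct,
$$\Phi_j(e^\rho)=\nu_j|_{G_0}+\frac cn\sum_{z=(x,y)\in\rho}\nu_{j,z}|_{G_x}+\omega_{j,\rho}|_{G_\rho}+\Delta_{j,\rho},\tag{5}$$
where $\mathbb E\|\Delta_{j,\rho}\|=o(1)$ uniformly over rows. We set $\Delta_{j,\rho}=0$ outside that event.

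**Step 4: build one solver predictor.** Let $f_\rho$ be a common Bayes classifier for $\Phi(e^\rho)$. For a node $x$, let $\rho(x)$ be its reference row. For a fresh entry, let $\rho(x)$ be its only row. Fix a reference row $\rho_0$, and define
$$h=f_\rho\text{ on }G_\rho,\qquad h=f_{\rho(x)}\text{ on }G_x,\qquad h=f_{\rho_0}\text{ on }G_0.$$

The contribution of a cell $G$ to excess risk under $v$ is
$$\sum_{u\in G}\bigl(v(u,1-h(u))-v(u,h(u))\bigr)_+.$$
It is $1$-Lipschitz in $v|_G$ and vanishes where $h$ is Bayes optimal.

Consider a test row $\rho$. Its own cell and the cells of its fresh entries contribute zero. On $G_0$, compare (5) for $\rho$ and $\rho_0$. On the cell of an unflipped node $x$ of $\rho$, compare (5) for $\rho$ and $\rho(x)$. On every other cell, bound the contribution by the mass. This gives
$$\bar R_{\Phi_j(e^\rho)}(h)\le\frac cn\sum_{z\in\rho\text{ flipped}}\|\nu_{j,z}\|+\|\Delta_{j,\rho}\|+\|\Delta_{j,\rho_0}\|+\sum_{\text{nodes }x\in\rho}\bigl\|\Delta_{j,\rho(x)}|_{G_x}\bigr\|.$$
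The first term has mean $pW_{ij}$ and variance at most $c^2/n$. The last term, averaged over test rows, is at most the average of $\|\Delta_{j,\rho'}\|$ over reference rows $\rho'$. So the last three terms have expected average $o(1)$.

Suppose $pW_{ij}\le\tau_j-\xi$ for every $j\in J$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$, $h$ is $\tau$-good for the images of at least half the test rows.

**Step 5: no decoded predictor exists.** Condition on the nodes' original examples, and fix a labeling $g$ of the nodes. Each task-$i$ label in a test row disagrees with $g$ independently, with probability at least $p$. For large $n$, we have $\varepsilon_i(n+1)\le(p-\xi)n$. By Hoeffding's inequality, a given row has at most $\varepsilon_i(n+1)$ disagreements with probability at most $e^{-2\xi^2n}$.

These events are independent across test rows. The probability that some $g$ meets this bound on half of them is therefore at most
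$$2^{n^{d+1}}\,2^{dn^d}\,e^{-\xi^2dn^{d+1}}=o(1).$$
Together with Step 4, this contradicts Lemma B.1 when $\delta$ is small.

Thus, for small $\delta$, every $i\in I$ has some $j=\pi(i)\in J$ with $(\varepsilon_i+2\xi)W_{ij}>\tau_j-\xi$. The matrix $W$ was defined before choosing $i$, so
$$\sum_{\pi(i)=j}\frac{\tau_j-\xi}{\varepsilon_i+2\xi}\le\sum_iW_{ij}\le1.$$
Let $\xi\to0$ along a sequence on which $\pi$ is constant. This gives a packing. ∎

### B.5 Proof of Theorem 3.4

**Lower bound on the slope.** Let $r=\lfloor al/k\rfloor$ and suppose $r<L$. Choose $p\in(2\varepsilon_*,1)$ and $\gamma>0$ such that
$$\tfrac12\bigl(1-(1-p)^r\bigr)+2\gamma\le\tau_*.$$
Fix $i$ with $\varepsilon_i=\varepsilon_*$, and distinct inputs $x_1,\dots,x_n\ne x_0$. For $\sigma\in\{0,1\}^n$ and $K\subseteq[n]$, let $e^{\sigma,K}$ have task $i$ uniform on $\{o\}\cup\{(x_s,\sigma_s):s\in K\}$. Let all other tasks be $\delta_o$. Write $e^\sigma=e^{\sigma,[n]}$.

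For each $z\in Z(e^\sigma)$, there is a set $C\subseteq[n]$ of size at most $r$ such that
$$C\subseteq K\ \Longrightarrow\ z\in Z(e^{\sigma,K}).\tag{6}$$
To see this, take a nonzero polynomial for $z$ from Lemma B.3, and let $C$ index the variables of one of its monomials. Setting the other variables to zero leaves a nonzero polynomial, which is nonzero somewhere on the corresponding face of the simplex. Lemma B.2 then gives (6).

Choose a finite $G\subseteq\mathcal X$ carrying mass at least $1-\gamma$ under every $\Phi_j(e^\sigma)$. Draw $\sigma$ uniformly, and include each index in $K$ independently with probability $1-p$. Draw independent fair bits $\zeta_u$ for $u\in G$.

Set $h(u)=y$ if $(u,y)\in Z(e^{\sigma,K})$. Otherwise set $h(u)=\zeta_u$ on $G$ and $h(u)=0$ off $G$. The predictor $h$ takes finitely many values and depends on $\sigma$ only through $\sigma_K$.

Fix $\sigma$, and let $f$ realize $\Phi(e^\sigma)$. Since $Z(e^{\sigma,K})\subseteq Z(e^\sigma)$, the risk of $h$ on $\Phi_j(e^\sigma)$ is at most
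$$E_j=\gamma+\Phi_j(e^\sigma)\{(u,y)\notin Z(e^{\sigma,K}):u\in G,\ \zeta_u\ne y\}.$$
By (6), $\mathbb EE_j\le\tau_*-\gamma$. Markov's inequality gives $\Pr[E_j\le\tau_*]\ge\gamma$.

These events are increasing in the independent bits $\mathbf 1[s\in K]$ and $\mathbf 1[\zeta_u=f(u)]$. Harris's inequality (1960) states that increasing events of independent bits are positively correlated. So $h$ is $\tau$-good with probability at least $\gamma^l$. By (F2), $\mathrm{Dec}_h$ succeeds on $e^\sigma$ with probability at least $(1-\eta)\gamma^l$, for every $n$.

Now condition on $K$, $\sigma_K$, the bits $\zeta_u$, and the decoder's sample and randomness. Its output is fixed, while at least $n-|K|-b$ labels remain independent and fair. By the law of large numbers, its risk exceeds $\varepsilon_*<p/2$ with probability tending to one. This is a contradiction. Hence $r\ge\lceil L\rceil$, proving part 1.

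**Upper bounds.** Here we write labels as $\pm1$.

**Lemma B.4 (XOR decoding).** Let $0<\varepsilon<1/2$ and $(1-2\varepsilon)^r<\theta\le1$. Suppose $D$ has marginal $\mu$ and is realized by $f$, and $h:\mathcal X^r\to\{\pm1\}$ satisfies
$$\mathbb E_{u\sim\mu^r}\Bigl[h(u)\prod_sf(u_s)\Bigr]\ge\theta.$$
From $h$ and $O(\log(2/\eta))$ examples, one can find $g$ with $R_D(g)\le\varepsilon$ with probability at least $1-\eta$. The constant depends only on $r,\theta,\varepsilon$.

*Proof.* Choose $\lambda>1-2\varepsilon$ with $\lambda^r<\theta$, and draw independent $u^1,u^2,\dots\sim\mu^r$. Each $u^t$ gives $r$ *slices* of $h$, obtained by leaving one coordinate free. Let $\mathcal B_t$ be the partition of $\mathcal X$ generated by the slices of the first $t$ tuples. Put $\phi_t=\mathbb E_\mu[f\mid\mathcal B_t]$.

Every slice $\psi$ of $u^{t+1}$ is $\mathcal B_{t+1}$-measurable. Therefore, in $L^2(\mu)$,
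$$|\langle f-\phi_t,\psi\rangle|=|\langle\phi_{t+1}-\phi_t,\psi\rangle|\le\|\phi_{t+1}-\phi_t\|_2.$$
Replacing $f$ by $\phi_t$ one coordinate at a time gives
$$\theta\le\|\phi_t\|_1^r+r\,\mathbb E\bigl[\|\phi_{t+1}-\phi_t\|_2\mid u^1,\dots,u^t\bigr].$$
While $\|\phi_t\|_1\le\lambda$, the conditional expected squared increment is thus at least $v=(\theta-\lambda^r)^2/r^2$. The squared increments sum to at most $1$, and $\|\phi_t\|_1$ is nondecreasing. For $T=\lceil2/v\rceil$, it follows that $\Pr[\|\phi_T\|_1\le\lambda]\le1/(Tv)\le1/2$.

If $\|\phi_T\|_1>\lambda$, then $\operatorname{sign}\phi_T$ has risk below $(1-\lambda)/2<\varepsilon$. It belongs to the known list of at most $2^{2^{rT}}$ binary functions constant on the cells of $\mathcal B_T$. Generate $\lceil\log_2(2/\eta)\rceil$ independent lists, and minimize empirical risk over their union on fresh examples. Hoeffding's inequality and a union bound finish the proof. ∎

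For part 2, let $I=\{i\}$ and $r=\lceil L\rceil>L$. Inject $\mathcal X^r$ into $\mathcal X$, leaving one input unused. In a solver phase with threshold $\tau_*$, encode $r$ independent examples from $D_i$ by their input tuple and the product of their labels. In all other phases, use a fixed example at the unused input.

Apply Lemma B.4 with $\theta=1-2\tau_*$, using $b'=O(\log(2/\eta))$ fresh examples. In total, $r\lceil M/l\rceil+b'$ examples from $D_i$ suffice. They are supplied by $a=\lceil kr/l\rceil$ and $b=k(r+b')$. This matches part 1.

For general $I$, put $S=\sum_{i\in I}1/\varepsilon_i$ and $\lambda_i=1/(S\varepsilon_i)$. Risk at most $1/S$ on $\bar D=\sum_i\lambda_iD_i$ implies $\varepsilon$-goodness. Fix $\gamma>0$ with $\theta=1-2\tau_*-2\gamma>0$, and set
$$N=\Bigl\lfloor\frac S2\log\frac1\theta\Bigr\rfloor+1,\qquad m=\frac{\log(1/\theta)}{2\varepsilon_*}+1,\qquad r=\bigl\lceil m+\sqrt{km/\gamma}\bigr\rceil.$$
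Then $(1-2/S)^N<\theta$ and $N\lambda_i\le m$. Among $N$ independent task indices drawn from $\lambda$, some index occurs more than $r$ times with probability at most $\gamma$, by Chebyshev's inequality.

Use the $N$-fold XOR encoding of $\bar D$, with the indices conditioned on this event not occurring. Risk $\tau_*$ on this encoding implies risk at most $\tau_*+\gamma$ on the unconditioned one. Lemma B.4 therefore decodes to risk $1/S$ on $\bar D$.

Each encoded example uses at most $r$ examples per task, so slope $\lceil kr/l\rceil$ suffices as before. This proves existence. Letting $\varepsilon_*\to0$ and then $\gamma\to0$ proves part 3.

**Lower bound on the intercept.** If $\varepsilon$ does not pack, fix $n\ge2(l+1)$ such that $\varepsilon+(l+1)/n$ does not pack. Theorem 3.2 gives
$$b+1\ge\frac{\log(1/\eta)}{\log(n+1)}.\qquad∎$$

### B.6 Proofs of Corollaries 4.1 and 4.2

When $k$ equal items are placed in $l$ equal bins, the least possible maximum number of items per bin is $\lceil k/l\rceil$. A transfer paradigm contributes one item or one bin. Corollary 4.1 now follows from Proposition 3.1 and Theorem 3.2.

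For Corollary 4.2, the map $\pi$ is a polynomial-time certificate. Deciding whether positive integers $s_1,\dots,s_k$ fit into $l\le k$ bins of integer capacity $C$ is strongly NP-complete (Garey and Johnson, 1979). Take $\varepsilon_i=1/(3s_i)$ and $\tau_j=1/(3C)$. ∎

### B.7 Proof of Proposition 4.4

**Part 1.** Suppose a reduction exists, and let $D^y=\frac12\delta_o+\frac12\delta_{(x_1,y)}$. Let $\Pi_t^y$ choose task $D^y$ with probability $t$, and task $\delta_o$ otherwise.

At any fixed budget, the transcript law is continuous in $t$ in total variation. Simulation at $M=l$ therefore shows that $\Phi(\Pi_t^0)$ and $\Phi(\Pi_t^1)$ converge to the same solver environment as $t\to0$. For small $t>0$, its Bayes classifier $h$ is $\tau$-good for both.

The compiled constant learner $h$ must then succeed almost surely on both $\Pi_t^0$ and $\Pi_t^1$. Under $\Pi_t^y$, with positive probability the evaluation task is $D^y$ and every revealed example is $o$. On that visible transcript, the output must almost surely label $x_1$ by $y$. This cannot hold for both values of $y$.

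**Part 2.** Sufficiency follows by mixing the tasks and placing all meta-probability on the mixture.

For necessity, choose for each $e$ a task $\Psi(e)$ of positive probability under $\Phi(e)$. The law of one evaluation example has support equal to the union of the task supports of $\Phi(e)$. The argument of Lemma B.2 thus shows that $\operatorname{supp}\Psi(e)\cup\operatorname{supp}\Psi(e')$ is consistent whenever one predictor realizes $e$ and $e'$.

If $h$ is $\tau$-good for $\Psi(e)$, the constant learner $h$ succeeds at budget zero with positive probability. By Assumption 4.3, that event is independent of the compiled learner's failure. The failure probability must therefore be zero.

Hence (F2), and with it Lemma B.1, holds for $\Psi$. Section B.3 uses only that lemma and the consistency property. Applying it to $\Psi$ with $l=1$ gives $\sum_{i\in I}1/\varepsilon_i\le1/\tau$. ∎
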